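# Algorithms for common solutions of generalized mixed equilibrium problems and variational inclusions with an unbounded selection operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Latif and Al-Mazrooei gave a multi-step algorithm that uses a bounded strongly positive operator to select a common solution of equilibrium problems, variational inclusions, a system of variational inequalities and fixed point problems. We replace its final projection by the resolvent of a maximal monotone operator $\mathcal L$, so that the selection rule may be unbounded, nonlinear and multivalued. We keep their assumptions on the data and require of the steps only $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The iterates then converge strongly if $\mathcal L$ comes from a coercive monotone operator and a convex function on a reflexive space, and some common solution has finite energy. No constraint qualification, multiplier or error bound is needed. For linear $\mathcal L$ the result is exact: the algorithm converges for all problems having a common solution in the domain of $\mathcal L$ if and only if $\mathcal L$ is sectorial. In that case the iterates also converge in the energy norm, provided that the other parameters change by $O(\alpha_n^2)$ per step and $\limsup|1/\alpha_{n+1}-1/\alpha_n|<2\tau$, where $\tau$ is the strong monotonicity constant of the explicit part. This conclusion can fail when equality holds.

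**Keywords:** Multi-step iterative algorithm, mixed equilibrium problem, variational inclusion, unbounded operator, sectorial operator, strong convergence.

**2020 MSC:** 47H05, 47H09, 47J20, 47J25, 49J40.

## 1. Introduction

Equilibrium problems, variational inequalities, variational inclusions and fixed point problems often occur together as constraints. One then needs a rule that picks out one of their common solutions. We recall the four constraints and then describe the rule studied here.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $M,N$ are positive integers. We write $P_C$ for the metric projection and $N_C$ for the normal cone.

**System of Generalized Mixed Equilibrium Problems.** For $1\le k\le M$ we are given $\Theta_k:C\times C\to\mathbb R$, $A_k:H\to H$ and a proper lower semicontinuous convex function $\varphi_k$ on $C$. The set $\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)$ consists of the points $x\in\operatorname{dom}\varphi_k$ with
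$$\Theta_k(x,y)+\varphi_k(y)-\varphi_k(x)+\langle A_kx,y-x\rangle\ge0\qquad(y\in C).$$

**System of Variational Inequalities.** Given $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, one seeks $x,y\in C$ with
$$\langle\nu_1F_1y+x-y,v-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,v-y\rangle\ge0\qquad(v\in C).$$
By [8], the first components of the solutions form the fixed point set $\Gamma$ of $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

**System of Variational Inclusion Problems.** For $1\le i\le N$, let $B_i:C\to H$, and let $R_i$ be a maximal monotone operator with domain in $C$. Put $\mathrm I(B_i,R_i)=\{x:0\in B_ix+R_ix\}$.

**Common Fixed Point Problem.** Given nonexpansive mappings $T_n:C\to C$, one seeks a point of $\bigcap_{n\ge1}\operatorname{Fix}(T_n)$.

**Problem to be considered.** Let
$$\Omega=\bigcap_{n\ge1}\operatorname{Fix}(T_n)\cap\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\Gamma .$$
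Let $V$ be a bounded strongly positive linear operator, let $f$ be Lipschitz, and put $A=V-\gamma f$. Ceng, Latif and Al-Mazrooei [7, Theorem 3.1] approximate the point $x^*\in\Omega$ with $\langle Ax^*,v-x^*\rangle\ge0$ for all $v\in\Omega$. In the potential case this point minimizes $\frac12\langle Vx,x\rangle-h(x)$ over $\Omega$.

The boundedness of $V$ excludes the Dirichlet integral in $L^2$, and the same formulation excludes total variation and other nonsmooth criteria. To admit them, let $X$ be a reflexive Banach space continuously embedded in $H$, with duality pairing $\langle\cdot,\cdot\rangle_X$. Let $\mathfrak a:X\to X^*$ be monotone and hemicontinuous, and let $\psi:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous.

**Problem 1.1.** Find $x^*\in\Omega\cap\operatorname{dom}\psi$ such that
$$\langle\mathfrak ax^*,v-x^*\rangle_X+\psi(v)-\psi(x^*)+\langle Ax^*,v-x^*\rangle\ge0\qquad(v\in\Omega\cap X).\tag{1.1}$$

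*Remark 1.2.* Let $\mathcal L$ be the operator that $\mathfrak a+\partial\psi$ induces in $H$ (Definition 2.5). Every solution of
$$0\in\mathcal Lx+Ax+N_\Omega(x)\tag{1.2}$$
solves Problem 1.1. The converse is false. Already for a one-dimensional obstacle problem, (1.1) is solvable and (1.2) is not (Example 3.4). Nor can one simply apply [7] in $X$, since the constraint mappings need not be nonexpansive in $X$, or even preserve $X$.

The theorem in [7] belongs to the line of work of Yamada [20] and Marino and Xu [14]. It asks that all parameter sequences have bounded variation. Conditions of that kind can be avoided by the method of Aoyama and Kohsaka [1], and Sulaver [19] has recently done so for a related $W$-mapping scheme with very general weights. In these results the selection operator is Lipschitz.

A resolvent step for a general maximal monotone selection operator appears in the penalty schemes of Attouch, Czarnecki and Peypouquet [2] and of Boţ and Csetnek [5]. Their general theorems suppose that (1.2) is solvable and that $\mathcal L+N_\Omega$ is maximal monotone. They also impose a summability condition involving a conjugate or Fitzpatrick function of the penalty. Merchav and Sabach [16] use a similar proximal step for convex bilevel minimization in finite dimensions.

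In this paper we insert such a resolvent step into the algorithm of [7]. Under the standing assumptions of Section 2, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we prove the following.

- The iterates converge strongly to the solution of Problem 1.1 whenever $\mathfrak a$ is coercive in the sense of (2.3) and $\Omega\cap\operatorname{dom}\psi\ne\emptyset$. For an arbitrary maximal monotone $\mathcal L$ they converge whenever (1.2) is solvable (Theorem 3.1(a)).
- For elliptic $\mathcal L$, weighted averages of the iterates converge in $X$. If moreover $\psi$ is Lipschitz on its domain and the parameters vary slowly, the iterates themselves converge in $X$. The constant in the condition on $\alpha_n$ is optimal (Theorem 3.1(b), (c) and Example 3.6).
- A linear maximal monotone $\mathcal L$ gives convergence for all data with $\Omega\cap D(\mathcal L)\ne\emptyset$ if and only if it is sectorial (Theorem 3.3).

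There is an analogy with Trotter's product formula. That formula holds without qualification conditions for closed forms [11] and for convex functions [12], and Matolcsi [15] proved a converse for linear semigroups. Those results concern limits of products on a fixed time interval, and we do not use them.

## 2. Preliminaries

A mapping $B$ is $\eta$-inverse strongly monotone ($\eta$-ism) if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$. The resolvent $J_{R,t}=(I+tR)^{-1}$ of a maximal monotone operator is firmly nonexpansive on $H$. Weak convergence is denoted by $\rightharpoonup$.

The following assumptions are in force throughout. They hold in the setting of [7].

**(S1)** For $r>0$ and $x\in H$ there is exactly one point $u=T_r^{(\Theta_k,\varphi_k)}x\in\operatorname{dom}\varphi_k$ with
$$\Theta_k(u,y)+\varphi_k(y)-\varphi_k(u)+r^{-1}\langle y-u,u-x\rangle\ge0\qquad(y\in C),$$
and $T_r^{(\Theta_k,\varphi_k)}$ is firmly nonexpansive. This is all we need from conditions (A1)–(A4), (B1), (B2) of [7]; see [9] and [7, Proposition 2.13].

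**(S2)** The mappings $A_k$, $B_i$, $F_j$ are $\mu_k$-, $\eta_i$-, $\zeta_j$-ism, respectively, and $0<\nu_j<2\zeta_j$. The sequences $\{r_{k,n}\}_n$ and $\{\lambda_{i,n}\}_n$ lie in compact subsets of $(0,2\mu_k)$ and $(0,2\eta_i)$.

**(S3)** $\Omega\ne\emptyset$, and $0<\lambda_n\le b<1$.

**(S4)** $V$ is bounded and linear with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$, the mapping $f:H\to H$ is $l$-Lipschitz, $\gamma\ge0$, and $\tau:=\bar\gamma-\gamma l>0$.

The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.$$

**Lemma 2.1** ([4]). *Let $Q$ be a nonexpansive mapping from a closed convex subset of $H$ into $H$. Then $\operatorname{Fix}(Q)$ is closed and convex. If $x_k\rightharpoonup x$ and $x_k-Qx_k\to0$, then $Qx=x$.*

**Lemma 2.2** ([18]). *The mappings $W_n$ converge pointwise to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\bigcap_n\operatorname{Fix}(T_n)$.*

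The next lemma is a form of Maingé's subsequence argument [13].

**Lemma 2.3** ([17]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $t_n\in\mathbb R$. Suppose that $\limsup_kt_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

Put
$$Q_{k,n}=T_{r_{k,n}}^{(\Theta_k,\varphi_k)}(I-r_{k,n}A_k),\qquad Q_{M+i,n}=J_{R_i,\lambda_{i,n}}(I-\lambda_{i,n}B_i),$$
$$S_n=W_nGQ_{M+N,n}\cdots Q_{1,n}:H\to C .$$
For $x\in H$, let $x=x^0,x^1,\dots,x^{M+N+2}=S_nx$ be the points obtained by applying these factors one after another. Define
$$\delta_n(x)=\sum_j\|x^j-x^{j-1}\|,\qquad\omega_n=\sum_k|r_{k,n+1}-r_{k,n}|+\sum_i|\lambda_{i,n+1}-\lambda_{i,n}|.$$
The following estimates are of a standard kind; compare [7, 19].

**Lemma 2.4.** *The set $\Omega$ is closed and convex, and each $S_n$ is nonexpansive and fixes $\Omega$ pointwise. There are $\kappa_0,K>0$ such that, for $x\in H$ and $z\in\Omega$:*

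(a) $\|S_nx-z\|^2\le\|x-z\|^2-\kappa_0\delta_n(x)^2$;

(b) $\|S_{n+1}x-S_nx\|\le K(\omega_n+b^n)\|x-z\|$;

(c) *if $n_k\to\infty$, $x_k\rightharpoonup w$ and $\delta_{n_k}(x_k)\to0$, then $w\in\Omega$.*

*Proof.* Consider the inequality
$$\|Qx-Qy\|^2\le\|x-y\|^2-\kappa\|(x-Qx)-(y-Qy)\|^2 .$$
It holds with $\kappa=1$ for firmly nonexpansive mappings, with $\kappa=2\eta/t-1$ for $I-tB$ when $B$ is $\eta$-ism, and with $\kappa=(1-b)/b$ for $W_n$. If two mappings satisfy it with $\kappa>0$, their composition satisfies it with $\kappa/2$. Hence all factors of $S_n$ satisfy it with one positive constant.

The fixed point set of $Q_{j,n}$ is the solution set of the corresponding equilibrium problem or inclusion. Lemma 2.1 now gives the assertion about $\Omega$. Adding the inequalities for the factors with $y=z$ and using the Cauchy–Schwarz inequality gives (a).

Let $Q_t=J_t(I-tB)$ be any of the first $M+N$ factors. Both kinds of resolvent satisfy $J_ty=J_s\big(\frac sty+(1-\frac st)J_ty\big)$, directly by definition. Therefore $Q_tx=J_s\big(x-sBx+(1-\frac st)(Q_tx-x)\big)$, and
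$$\|Q_sx-Q_tx\|\le|1-s/t|\,\|x-Q_tx\|.\tag{2.1}$$
The recursion defining $W_n$ gives, for $x\in C$,
$$\|W_{n+1}x-W_nx\|\le\lambda_1\cdots\lambda_{n+1}\|T_{n+1}x-x\|\le2b^{n+1}\|x-z\|.\tag{2.2}$$
Changing the factors of $S_n$ one at a time proves (b).

In (c), all the intermediate points $x_k^j$ converge weakly to $w$. By (2.1) and (2.2), their residuals for the fixed mappings $Q_{j,1}$, $G$ and $W$, respectively, tend to zero. Lemmas 2.1 and 2.2 give $w\in\Omega$. $\square$

**Definition 2.5.** Let $X,\mathfrak a,\psi$ be as in Problem 1.1, and put
$$E(w,z)=\langle\mathfrak aw-\mathfrak az,w-z\rangle_X+\|w-z\|^2 .$$

(a) Suppose that
$$E(w,z)/\|w-z\|_X\to\infty\quad\text{as }\|w\|_X\to\infty,\quad\text{for each }z\in X.\tag{2.3}$$
Define $\mathcal L$ in $H$ by declaring that $a\in\mathcal Lw$ if $w\in\operatorname{dom}\psi$ and
$$\langle a,v-w\rangle\le\langle\mathfrak aw,v-w\rangle_X+\psi(v)-\psi(w)\qquad(v\in X).\tag{2.4}$$
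We call such an operator *variational*.

(b) A variational operator is *elliptic* if $\mathfrak a$ is Lipschitz and $E(w,z)\ge c_0\|w-z\|_X^2$ for some $c_0>0$.

(c) Let $\mathcal L:D(\mathcal L)\to H$ be linear and maximal monotone, and put $\|x\|_*^2=\langle\mathcal Lx,x\rangle+\|x\|^2$. We call $\mathcal L$ *sectorial* if, for some $K$,
$$|\langle\mathcal Lx,y\rangle|\le K\|x\|_*\|y\|_*\qquad(x,y\in D(\mathcal L)).$$

The subdifferential of any proper lower semicontinuous convex function on $H$ is elliptic, with $X=H$ and $\mathfrak a=0$. Bounded monotone linear operators and nonnegative self-adjoint operators are sectorial. The next facts are classical; see [3] and [10, Chapter VI].

**Lemma 2.6.**

(a) *A variational operator is maximal monotone. If also $\Omega\cap\operatorname{dom}\psi\neq\emptyset$, then Problem 1.1 has exactly one solution.*

(b) *A sectorial operator is elliptic, with $\psi=0$ and with $X$ the completion of $(D(\mathcal L),\|\cdot\|_*)$.*

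*Proof.* (a) On a reflexive space, the sum of an everywhere defined monotone hemicontinuous operator and the subdifferential of a proper lower semicontinuous convex function is maximal monotone. It is onto if it is coercive [3, Chapter 2].

Regard $I$ and $A$ as mappings from $X$ to $X^*$. By (2.3), the result applies to $I+\mathfrak a+\partial\psi$. Thus $I+\mathcal L$ is onto $H$, and $\mathcal L$, which is monotone by (2.4), is maximal. The result also applies to $A+\mathfrak a+\partial\chi$, where $\chi=\psi$ on $\Omega\cap X$ and $\chi=+\infty$ elsewhere. This solves (1.1). Uniqueness follows because $A$ is $\tau$-strongly monotone.

(b) The inclusion of $D(\mathcal L)$ extends to a bounded operator $\iota:X\to H$. The form $\langle\mathcal Lx,y\rangle$ extends to a bounded form $\langle\mathfrak ax,y\rangle_X$, and
$$\langle\mathfrak a\xi,\xi\rangle_X+\|\iota\xi\|^2=\|\xi\|_*^2,\qquad\langle\mathfrak ay,\xi\rangle_X=\langle\mathcal Ly,\iota\xi\rangle\qquad(\xi\in X,\ y\in D(\mathcal L)).$$
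If $\iota\xi=0$, letting $y\to\xi$ gives $\xi=0$. So $X$ embeds in $H$. The elliptic operator defined by $(X,\mathfrak a,0)$ is a monotone extension of $\mathcal L$, and hence equals $\mathcal L$. $\square$

## 3. Algorithm and Convergence Results

**Algorithm 3.1.** Let $\mathcal L$ be maximal monotone in $H$. Choose $x_1\in H$ and set
$$\begin{cases}u_n=Q_{M,n}\cdots Q_{1,n}x_n,\\ v_n=Q_{M+N,n}\cdots Q_{M+1,n}u_n,\\ x_{n+1}=J_{\mathcal L,\alpha_n}\big[\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nV)W_nGv_n\big].\end{cases}\tag{3.1}$$

For $\mathcal L=N_C$ the last resolvent is $P_C$, and (3.1) is the algorithm of [7].

**Theorem 3.1.** *Assume (S1)–(S4), and let $\{x_n\}$ be generated by Algorithm 3.1, where*

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $0\le\beta_n\le\bar\beta<1$.

*Suppose that one of the following holds:*

(H1) *the inclusion (1.2) has a solution $x^*$;*

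(H2) *$\mathcal L$ is variational, $\Omega\cap\operatorname{dom}\psi\ne\emptyset$, and $x^*$ is the solution of Problem 1.1.*

*Then the following assertions hold.*

(a) *$x_n\to x^*$ strongly in $H$.*

(b) *If (H2) holds and $\mathcal L$ is elliptic, then the averages $\bar x_m=\sum_{n\le m}\alpha_nx_{n+1}\big/\sum_{n\le m}\alpha_n$ satisfy $\|\bar x_m-x^*\|_X\to0$ and $\psi(\bar x_m)\to\psi(x^*)$.*

(c) *In the situation of (b), suppose that $\psi$ is Lipschitz on its domain for the norm of $X$, and that*
$$\limsup_{n\to\infty}\Big|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big|<2\tau,\qquad\omega_n+|\beta_{n+1}-\beta_n|=O(\alpha_n^2).\tag{iii}$$
*Then $\|x_n-x^*\|_X\to0$.*

*Proof.* Put
$$\Psi_n=\alpha_n\gamma f+\beta_nI+((1-\beta_n)I-\alpha_nV)S_n,\qquad y_n=\Psi_nx_n,\qquad s_n=\|x_n-x^*\|^2 .$$
Expanding $\|(1-\beta_n)x-\alpha_nVx\|^2$ and using $\sqrt{a^2+t}\le a+t/(2a)$ gives
$$\|(1-\beta_n)I-\alpha_nV\|\le1-\beta_n-\alpha_n\bar\gamma+\frac{\alpha_n^2\|V\|^2}{2(1-\bar\beta)}.$$
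Hence, for each $\tau_0\in(0,\tau)$ and all large $n$,
$$\|\Psi_nx-\Psi_ny\|\le(1-\tau_0\alpha_n)\|x-y\|\qquad(x,y\in H).\tag{3.2}$$
All estimates below are for large $n$. The letter $K$ denotes a constant that may change from line to line. The argument has six steps.

**Step 1. A gap function.** Under (H2), put $E(w)=E(w,x^*)$ and
$$\Lambda(w)=\langle\mathfrak ax^*,w-x^*\rangle_X+\langle Ax^*,w-x^*\rangle+\psi(w)-\psi(x^*).$$
Under (H1), choose $a^*\in\mathcal Lx^*$ with $-a^*-Ax^*\in N_\Omega(x^*)$, and put
$$X=H,\qquad E(w)=\|w-x^*\|^2,\qquad\Lambda(w)=\langle a^*+Ax^*,w-x^*\rangle .$$
In both cases $\Lambda$ is proper, convex and lower semicontinuous on $X$, and $\Lambda\ge0$ on $\Omega\cap X$.

For $0<\kappa\le1$ let $\Lambda_\kappa=\Lambda+\kappa E$. Then
$$\langle a+Ax^*,w-x^*\rangle\ge\Lambda_\kappa(w)-\kappa\|w-x^*\|^2\qquad(a\in\mathcal Lw).\tag{3.3}$$
Under (H1) this is the monotonicity of $\mathcal L$. Under (H2), taking $v=x^*$ in (2.4) bounds the left side below by $\Lambda(w)+\langle\mathfrak aw-\mathfrak ax^*,w-x^*\rangle_X$. The last term is nonnegative, so it is at least $\kappa$ times itself.

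The function $\Lambda$ has a continuous affine minorant on $X$, while $E\ge0$ grows superlinearly. Thus $\Lambda_\kappa$ is bounded below, and its sublevel sets are bounded in $X$. We claim that
$$\liminf_k\Lambda_\kappa(w_k)\ge0\tag{3.4}$$
whenever $\{w_k\}\subset X$ is bounded in $H$ and all its weak cluster points in $H$ belong to $\Omega$.

Otherwise $\Lambda_\kappa(w_k)\le-\varepsilon<0$ along a subsequence. That subsequence is bounded in $X$, so a further subsequence converges weakly in $X$, and hence weakly in $H$, to some $w\in\Omega\cap X$. Since $\Lambda\le\Lambda_\kappa$, weak lower semicontinuity gives $\Lambda(w)\le-\varepsilon$. This contradiction proves (3.4).

**Step 2. The sequence $\{x_n\}$ is bounded in $H$.** Fix $\tau_0\in(0,\tau)$ and $\kappa=\min\{1,\tau_0/2\}$. Write $y_n=x_{n+1}+\alpha_na_n$ with $a_n\in\mathcal Lx_{n+1}$, and set $\hat y_n=y_n+\alpha_nAx^*$. Since $\Psi_nx^*=x^*-\alpha_nAx^*$,
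$$\hat y_n-x^*=\Psi_nx_n-\Psi_nx^*,\qquad\hat y_n-x_{n+1}=\alpha_n(a_n+Ax^*).$$
Expand $\|(\hat y_n-x_{n+1})+(x_{n+1}-x^*)\|^2$ and use (3.3) and (3.2). This yields
$$(1-2\kappa\alpha_n)s_{n+1}+\|\hat y_n-x_{n+1}\|^2+2\alpha_n\Lambda_\kappa(x_{n+1})\le\|\hat y_n-x^*\|^2\le(1-\tau_0\alpha_n)^2s_n.\tag{3.5}$$
As $2\kappa\le\tau_0$, it follows that
$$s_{n+1}\le(1-\tau_0\alpha_n)s_n+\tau_0\alpha_nt_n,\qquad t_n=-\frac{2\Lambda_\kappa(x_{n+1})}{\tau_0(1-2\kappa\alpha_n)}.\tag{3.6}$$
The numbers $t_n$ are bounded above by Step 1. Therefore $\{s_n\}$ is bounded.

**Step 3. Proof of (a).** By Step 2, $\hat y_n=\beta_nx_n+(1-\beta_n)S_nx_n+O(\alpha_n)$. Convexity of the squared norm and Lemma 2.4(a) give
$$\|\hat y_n-x^*\|^2\le s_n-(1-\bar\beta)\kappa_0\delta_n(x_n)^2+K\alpha_n .$$
Combining this with the first inequality in (3.5) and the lower bound for $\Lambda_\kappa$, we get
$$\|\hat y_n-x_{n+1}\|^2+(1-\bar\beta)\kappa_0\delta_n(x_n)^2\le s_n-s_{n+1}+K\alpha_n .$$

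Suppose that $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then both terms on the left tend to zero along $\{n_k\}$. Since $\|x_n-S_nx_n\|\le\delta_n(x_n)$, we obtain $x_{n_k+1}-x_{n_k}\to0$. By Lemma 2.4(c), every weak cluster point of $\{x_{n_k+1}\}$ lies in $\Omega$. Now (3.4) gives $\limsup_kt_{n_k}\le0$. Lemma 2.3, applied to (3.6), shows that $s_n\to0$.

**Step 4. Proof of (b).** From now on (H2) holds and $\mathcal L$ is elliptic. Put $e_n=\|x_n-x^*\|_X^2$ for $n\ge2$. By (3.5) and (a),
$$2\alpha_n\Lambda_\kappa(x_{n+1})\le s_n-s_{n+1}+o(\alpha_n).\tag{3.7}$$
We have $\Lambda_\kappa=\Lambda_{\kappa/2}+\frac\kappa2E$, and $\liminf\Lambda_{\kappa/2}(x_n)\ge0$ by (a) and (3.4). Ellipticity therefore gives a constant $K_0$ and numbers $0\le\varepsilon_n\to0$ with
$$\alpha_ne_{n+1}\le K_0(s_n-s_{n+1})+\varepsilon_n\alpha_n.\tag{3.8}$$
Sum (3.7) and (3.8), divide by $\sum_{n\le m}\alpha_n$, and apply Jensen's inequality to $\|\cdot-x^*\|_X^2$ and to $\Lambda\le\Lambda_\kappa$. We find that $\|\bar x_m-x^*\|_X\to0$ and $\limsup\Lambda(\bar x_m)\le0$. Thus $\limsup\psi(\bar x_m)\le\psi(x^*)$, and lower semicontinuity completes the proof of (b).

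**Step 5. Comparison of the sequence with its shifts.** Assume the hypotheses of (c). Choose positive constants $\sigma,\tau_1,\tau_0,\kappa$, with $\kappa\le1$, and an exponent $\theta\in(1,2]$ such that
$$\limsup|1/\alpha_{n+1}-1/\alpha_n|<\sigma,\qquad\theta\sigma<\tau_1<2\tau_0-2\kappa,\qquad\tau_0<\tau .$$
For an integer $p\ge1$ put $d_n=x_{n+p}-x_n$. We show that
$$\|d_n\|^2\le K(p\alpha_n)^\theta\qquad(n\ge n_0),\tag{3.9}$$
where $K$ and $n_0$, here and below, do not depend on $p$.

Call $n\ge n_0$ *admissible* if $\sigma p\alpha_n\le\frac12$. For such $n$ and $n\le j\le n+p$ we have $|1/\alpha_j-1/\alpha_n|\le\sigma p$, so
$$\tfrac23\alpha_n\le\alpha_j\le2\alpha_n,\qquad|\alpha_j-\alpha_n|\le2\sigma p\alpha_n^2.\tag{3.10}$$
Condition (iii) gives $1/\alpha_n=O(n)$, and so $b^n=O(\alpha_n^2)$. By (iii) and Lemma 2.4(b), $\|\Psi_{j+1}x-\Psi_jx\|\le K\alpha_j^2$ uniformly on bounded sets. For admissible $n$, (3.2) and (3.10) then yield
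$$\|y_{n+p}-y_n\|\le(1-\tau_0\alpha_n)\|d_n\|+Kp\alpha_n^2 .$$

Write $x=x_{n+1}$, $x'=x_{n+p+1}$ and $d=x'-x$. Use (2.4) at $x$ with $v=x'$, and at $x'$ with $v=x$. Multiplying by $\alpha_n$ and $\alpha_{n+p}$ and adding, we obtain
$$\|d\|^2+\alpha_n\langle\mathfrak ax'-\mathfrak ax,d\rangle_X\le\langle y_{n+p}-y_n,d\rangle+(\alpha_n-\alpha_{n+p})\big(\langle\mathfrak ax',d\rangle_X+\psi(x')-\psi(x)\big).$$
By the Lipschitz properties of $\mathfrak a$ and $\psi$, the right side is at most
$$\tfrac12\|d\|^2+\tfrac12(1-\tau_0\alpha_n)^2\|d_n\|^2+Kp\alpha_n^2\big(1+\sqrt{e_{n+p+1}}\big)\|d\|_X .$$
On the left, $\langle\mathfrak ax'-\mathfrak ax,d\rangle_X\ge\kappa(c_0\|d\|_X^2-\|d\|^2)$. Young's inequality gives
$$(1-2\kappa\alpha_n)\|d\|^2+\kappa c_0\alpha_n\|d\|_X^2\le(1-\tau_0\alpha_n)^2\|d_n\|^2+Kp^2\alpha_n^3(1+e_{n+p+1}).$$
Put $q_j=\alpha_j(1+e_{j+1})$, so that $q_j\le K_0(s_j-s_{j+1})+K\alpha_j$ by (3.8). Divide by $1-2\kappa\alpha_n$ and enlarge $n_0$. For admissible $n$ we get
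$$\|d_{n+1}\|^2+\kappa c_0\alpha_n\|d_{n+1}\|_X^2\le(1-\tau_1\alpha_n)\|d_n\|^2+K(p\alpha_n)^2q_{n+p}.\tag{3.11}$$

Let $D_n=\|d_n\|^2/(p\alpha_n)^\theta$ and $\tau_2=(\tau_1-\theta\sigma)/2$. Since $\alpha_n/\alpha_{n+1}\le1+\sigma\alpha_n$, for large $n$ we have
$$(1-\tau_1\alpha_n)(\alpha_n/\alpha_{n+1})^\theta\le1-\tau_2\alpha_n .$$
For admissible $n$ the factor $(p\alpha_n)^{2-\theta}$ is bounded. Hence (3.11) gives a constant $K_1$ with
$$D_{n+1}\le(1-\tau_2\alpha_n)D_n+K_1(s_{n+p}-s_{n+p+1})+K\alpha_n .$$
The numbers $D_n'=D_n+K_1s_{n+p}$ therefore satisfy
$$D'_{n+1}\le(1-\tau_2\alpha_n)D'_n+K\alpha_n\le\max\{D'_n,K/\tau_2\}$$
when $n$ is admissible. When $n\ge n_0$ is not admissible, $p\alpha_{n+1}\ge1/(4\sigma)$, and $D'_{n+1}\le K$ by Step 2. Finally $D'_{n_0}\le K$, because $p\alpha_{n_0}\ge\alpha_{n_0}$. Induction proves (3.9).

**Step 6. Proof of (c).** We compare means over dyadic windows, as in Campanato's criterion for Hölder continuity [6].

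Let $m\ge n_0$ and $\sigma p\alpha_m\le\frac14$. By (3.10), every $n$ with $m\le n<m+p$ is admissible. Summing the bound for $q_j$ shows that $\sum_{n=m}^{m+p-1}q_{n+p}\le K$. Now sum (3.11) over these $n$ and use (3.9):
$$\frac1p\sum_{n=m+1}^{m+p}\|x_{n+p}-x_n\|_X^2\le K(p\alpha_m)^{\theta-1}.$$
Put $Y_p=(x_{m+1}+\dots+x_{m+p})/p$. Since $Y_{2p}-Y_p=\frac1{2p}\sum_{n=m+1}^{m+p}(x_{n+p}-x_n)$, it follows that
$$\|Y_{2p}-Y_p\|_X\le K(p\alpha_m)^{(\theta-1)/2}.$$

Fix $0<\varepsilon\le1/(4\sigma)$. For large $m$, let $p$ be the power of two with $\varepsilon/2<p\alpha_m\le\varepsilon$. Sum the last estimate over the smaller powers of two. As $Y_1=x_{m+1}$ and $\theta>1$,
$$\|x_{m+1}-Y_p\|_X\le K\varepsilon^{(\theta-1)/2}.$$
On the other hand, (3.8) and (3.10) give
$$\|Y_p-x^*\|_X^2\le\frac1p\sum_{n=m}^{m+p-1}e_{n+1}\le\frac{3K_0s_m}{\varepsilon}+3\sup_{n\ge m}\varepsilon_n\longrightarrow0\qquad(m\to\infty).$$
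Thus $\limsup_m\|x_m-x^*\|_X\le K\varepsilon^{(\theta-1)/2}$. Letting $\varepsilon\to0$ finishes the proof. $\square$

We turn to necessity. Let $T:H\to H$ be nonexpansive with a fixed point, and let $u\in H$. By the *elementary data* $(T,u)$ we mean
$$C=H,\quad T_1=T,\quad T_n=I\ (n\ge2),\quad\lambda_n=\tfrac12,\quad V=I,\quad\gamma f\equiv u,$$
with all of $\Theta_k,\varphi_k,A_k,B_i,R_i,F_j$ equal to zero and with constant $r_{k,n},\lambda_{i,n}$. Then $\Omega=\operatorname{Fix}(T)$ and $\tau=1$, and (3.1) becomes
$$x_{n+1}=J_{\mathcal L,\alpha_n}\Big[\alpha_nu+\beta_nx_n+(1-\beta_n-\alpha_n)\frac{x_n+Tx_n}2\Big].\tag{3.12}$$

**Lemma 3.2.** *Assume (i) and (ii), and let $\mathcal L$ be maximal monotone. Let $u\in H$ and $a_k\in\mathcal Lw_k$, where $w_{2k}\to w'$ and $w_{2k+1}\to w''\ne w'$. Suppose that*
$$\langle a_k+w_k-u,\,y-w_k\rangle>0\qquad\text{for all }k\text{ and }y\in\{0,w',w''\}.$$
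*Then there is a nonexpansive $T:H\to H$ with $T0=0$ for which the sequence (3.12), started at $x_1=0$, has both $w'$ and $w''$ as strong cluster points.*

*Proof.* Put $g_k=a_k+w_k-u$ and $H_k=\{y:\langle g_k,y-w_k\rangle\ge0\}$. Each half-space $H_k$ contains $0,w',w''$ in its interior. Passing to a subsequence whose indices alternate in parity, we may assume that $w_k\in H_i$ whenever $i\le k$.

For numbers $0<\varepsilon_i\le2^{-i}$ to be chosen, define
$$T^{(k)}=I-\sum_{i\le k}\varepsilon_i(I-P_{H_i}),\qquad T=I-\sum_{i\ge1}\varepsilon_i(I-P_{H_i}).$$
These mappings are convex combinations of nonexpansive mappings that fix $0$, and
$$\|Tx-T^{(k)}x\|\le\Big(\sum_{i>k}\varepsilon_i\Big)\|x\|.\tag{3.13}$$
Since $\langle x-P_{H_i}x,x\rangle\ge\|x-P_{H_i}x\|^2$, we have $\operatorname{Fix}(T^{(k)})=H_1\cap\dots\cap H_k$. The vector $-g_k$ is normal to this set at $w_k$. So (H1) holds for the data $(T^{(k)},u)$ with $x^*=w_k$. By Theorem 3.1(a), the corresponding iterates $x_n^{(k)}$, started at $0$, converge to $w_k$.

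Suppose that $\varepsilon_1,\dots,\varepsilon_k$ have been chosen. Take $n_k>n_{k-1}$ with $\|x^{(k)}_{n_k}-w_k\|<1/k$. Only finitely many steps are involved, and the resolvents are nonexpansive. So (3.13) provides $\rho_k>0$ such that
$$\sum_{i>k}\varepsilon_i\le\rho_k\quad\Longrightarrow\quad\|x_{n_k}-x_{n_k}^{(k)}\|<1/k .$$
Choose $\varepsilon_{k+1}=2^{-k-1}\min\{1,\rho_1,\dots,\rho_k\}$ and continue. All the tail conditions are then met, and $\|x_{n_k}-w_k\|<2/k$ for every $k$. $\square$

**Theorem 3.3.** *Let $\mathcal L:D(\mathcal L)\to H$ be linear and maximal monotone, and fix sequences satisfying (i) and (ii). The following are equivalent.*

(a) *$\mathcal L$ is sectorial.*

(b) *Algorithm 3.1 converges strongly for every $x_1$ and all data that satisfy (S1)–(S4) and $\Omega\cap D(\mathcal L)\ne\emptyset$.*

(c) *The sequence (3.12), started at $0$, converges weakly for every $u\in H$ and every nonexpansive $T:H\to H$ with $T0=0$.*

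*Proof.* Lemma 2.6(b) and Theorem 3.1 show that (a) implies (b). Clearly (b) implies (c).

Suppose that $\mathcal L$ is not sectorial. Let $\widehat X$ be the completion of $(D(\mathcal L),\|\cdot\|_*)$, and let $\iota:\widehat X\to H$ extend the inclusion. We do not need $\iota$ to be injective. There are $q_k\in D(\mathcal L)$ with $\|q_k\|_*\to0$ such that the continuous functionals $\xi\mapsto\langle\mathcal Lq_k,\iota\xi\rangle$ on $\widehat X$ have unbounded norms.

By the uniform boundedness principle, these functionals are unbounded at some $\xi\in\widehat X$. Put $w=\iota\xi$; then $w\ne0$. After changing signs and passing to a subsequence, $\langle\mathcal Lq_k,w\rangle\to+\infty$.

Take $\xi_k\in D(\mathcal L)$ with $\xi_k\to\xi$ in $\widehat X$. Choose $m(k)\ge k$ so large that $z_k=\xi_k+q_{m(k)}$ satisfies $\langle\mathcal Lz_k,w\rangle\ge k$. Then
$$z_k\to w\ \text{ in }H,\qquad\|z_k\|_*\to\|\xi\|_*,\qquad\langle\mathcal Lz_k,w\rangle\to+\infty .$$
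Let $c_k=1$ for even $k$ and $c_k=2$ for odd $k$. Set $w_k=c_kz_k$ and $u=\rho w$, where $\rho\|w\|^2>2\|\xi\|_*^2$. With $g_k=\mathcal Lw_k+w_k-u$ we have, for large $k$,
$$\langle g_k,-w_k\rangle=c_k\big(\rho\langle w,z_k\rangle-c_k\|z_k\|_*^2\big)>0,$$
$$\langle g_k,tw-w_k\rangle=tc_k\langle\mathcal Lz_k,w\rangle+O(1)>0\qquad(t=1,2).$$
After discarding finitely many terms, Lemma 3.2 applies with $w'=w$ and $w''=2w$. The resulting sequence has two distinct strong cluster points, so (c) fails. $\square$

We now give three examples. The first shows that (H2) covers problems outside the scope of (1.2).

**Example 3.4.** Let $H=L^2(0,1)$, $X=H_0^1(0,1)$, $\langle\mathfrak ax,v\rangle_X=\int_0^1x'v'$ and $\psi=0$. Then $\mathcal Lx=-x''$ on $H^2\cap H^1_0$. Take the elementary data with $u=0$ and $T=P_\Omega$, where
$$\Omega=\{x:x\ge1\text{ a.e. on }[1/3,2/3]\}.$$
Let $x^*(s)=\sinh s/\sinh(1/3)$ on $[0,1/3]$, let $x^*=1$ on $[1/3,2/3]$, and extend it by $x^*(1-s)=x^*(s)$. The distribution $-(x^*)''+x^*$ is a nonnegative measure carried by $[1/3,2/3]$, so $x^*$ solves (1.1).

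This function has two corners, and so $x^*\notin D(\mathcal L)$. Hence (1.2) has no solution, and consequently $\mathcal L+N_\Omega$ is not maximal monotone. Nevertheless, for $\alpha_n=1/(n+1)$ and constant $\beta_n\in[0,1)$, Theorem 3.1(c) gives $x_n\to x^*$ in $H_0^1$. Each step consists of a pointwise truncation and one linear boundary value problem.

The second example shows that maximal monotonicity and $\Omega\cap D(\mathcal L)\ne\emptyset$ do not suffice, even in the plane.

**Example 3.5.** On $\mathbb R^2$ put $\mathcal L_0(s,t)=(s,-s^2/t)$ for $t>0$, and $\mathcal L_0(0,0)=0$. For $z=(s,t)$ and $z'=(s',t')$ with $t,t'>0$,
$$\langle\mathcal L_0z-\mathcal L_0z',z-z'\rangle=\big(s\sqrt{t'/t}-s'\sqrt{t/t'}\big)^2,\qquad\langle\mathcal L_0z,z\rangle=0 .$$
So $\mathcal L_0$ has a maximal monotone extension $\mathcal L$. Take $u=(5,0)$ and $w_k=(c_k,1/k)$, with $c_k$ alternately $2$ and $3$. For $s\in\{0,2,3\}$,
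$$\langle\mathcal L_0w_k+w_k-u,(s,0)-w_k\rangle=6+(2c_k-5)s-k^{-2}>0 .$$
Lemma 3.2 gives a divergent sequence (3.12), although $0\in\Omega\cap D(\mathcal L)$.

The last example shows that the strict bound $2\tau$ in (iii) is optimal.

**Example 3.6.** Let $0<c\le\frac12$, $\alpha_n=c/n$ and $\beta_n=0$. For elementary data, $1/\alpha_{n+1}-1/\alpha_n=1/c\ge2\tau$, with equality when $c=\frac12$. We construct such data and a nonnegative self-adjoint $\mathcal L$ for which $\{x_n\}$ is unbounded in $X$.

Fix $L>0$ and work first in $L^2(\mathbb R)$. Since $r^{c-1}\notin L^2(0,1)$, there is a continuous $u\ge0$, supported in $(0,1)$, with $\|u\|=1$ and $\frac ce\int_0^1r^{c-1}u(r)\,dr>L$. By continuity there is $\varepsilon\in(0,\frac12)$ with
$$\frac ce\int_0^1r^{c-1}u(s-1+r)\,dr>L\qquad(1\le s\le1+\varepsilon).\tag{3.14}$$
Let $\mathcal L$ be multiplication by a continuous $v\ge0$ supported in $[1,1+\varepsilon]$, with $\int v=1$. For an integer $n$, let $(Tx)(s)=x(s-2/n)$.

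Let $Z_k$ be the random walk with $Z_0=0$ whose independent steps equal $0$ or $2/n$, each with probability $\frac12$. Iterating (3.12) from $x_1=0$ gives
$$x_{n+1}(s)=\sum_{m=1}^n\alpha_m\prod_{j=m+1}^n(1-\alpha_j)\;\mathbb E\Big[u(s-Z_{n-m})\prod_{j=m}^n\big(1+\alpha_jv(s-Z_{n-j})\big)^{-1}\Big].$$
The coefficient of the expectation is $\frac cn(m/n)^{c-1}(1+O(1/m))$. By Kolmogorov's inequality, $\max_{k\le n}|Z_k-k/n|\to0$ in probability as $n\to\infty$.

All terms are nonnegative, and $u,v$ are bounded and uniformly continuous. Keep the terms with $m\ge r_0n$, pass to the limit in the Riemann sums, and then let $r_0\downarrow0$. This gives
$$\liminf_{n\to\infty}x_{n+1}(s)\ge c\int_0^1r^{c-1}u(s-1+r)\exp\Big(-c\int_r^1v(s-1+t)\frac{dt}t\Big)dr .$$
For $1\le s\le1+\varepsilon$, the inner integrand vanishes unless $t\ge\frac12$. The exponential is therefore at least $e^{-2c}\ge e^{-1}$. By (3.14) and Fatou's lemma, $\int v\,x_{n+1}^2>L^2$ for some $n$.

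Carry this out with $L=4^j$ for $j\ge1$, obtaining $u_j,v_j,n_j$. On the orthogonal sum of countably many copies of $L^2(\mathbb R)$, take the direct sums of the multiplication operators and of the translations, and the anchor $(2^{-j}u_j)_j$. Then $\Omega=\{0\}$, and $x_n\to0$ in $H$ by Theorem 3.1(a). By linearity, however,
$$\|x_{n_j+1}\|_X^2\ge4^{-j}\,16^j\longrightarrow\infty .$$

*Remark 3.7.* The results compare with earlier work as follows.

(a) Take $X=H$, $\mathfrak a=0$, and let $\psi$ be the indicator function of $C$. Theorem 3.1(a) then contains [7, Theorem 3.1], without its four summability conditions on parameter differences and without $\liminf\beta_n>0$. In this bounded case the relaxation of the parameters follows known lines [1, 13, 19]. Our contribution concerns unbounded selection operators.

(b) Let $\widetilde V$ be a possibly unbounded linear maximal monotone operator with $\langle\widetilde Vx,x\rangle\ge\bar\gamma\|x\|^2$. Use $V=\bar\gamma I$ and $\mathcal L=\widetilde V-\bar\gamma I$. By Theorem 3.3, Algorithm 3.1 converges for all constraints meeting $D(\widetilde V)$ and all admissible $f$ exactly when
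$$|\langle\widetilde Vx,y\rangle|\le K\langle\widetilde Vx,x\rangle^{1/2}\langle\widetilde Vy,y\rangle^{1/2}\qquad(x,y\in D(\widetilde V))$$
for some $K$. For necessity with $\bar\gamma\ne1$, use $g_k=\widetilde Vw_k-u$ in the same proofs, with $\rho$ large enough. Thus sectoriality is the exact replacement for the boundedness assumed in [7, 14].

(c) Suppose that $\mathfrak a$ is linear and symmetric, $V$ is self-adjoint and $\gamma f=\nabla h$. Under (H2) the limit is the unique minimizer over $\Omega\cap X$ of
$$\tfrac12\langle\mathfrak ax,x\rangle_X+\psi(x)+\tfrac12\langle Vx,x\rangle-h(x).$$
The only link required between this objective and $\Omega$ is that the objective be finite at one point of $\Omega$.

(d) In contrast with the general theorems of [2, 5], Theorem 3.1 needs neither maximality of $\mathcal L+N_\Omega$ nor a summability condition tied to the constraints. Under (H2) it does not need solvability of (1.2) either. Those papers also treat merely monotone selection operators, whereas we keep the assumption $\tau>0$ of [7].

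(e) The characterization in Theorem 3.3 is for linear operators. For nonlinear $\mathcal L$, conditions (H1) and (H2) are sufficient, and Example 3.5 shows that some hypothesis beyond $\Omega\cap D(\mathcal L)\ne\emptyset$ is needed. We do not claim that they are necessary.
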